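\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\rd}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact conditions for a regular admissible test\\ of a Gaussian mean to be Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X\sim\mathcal N(\theta,I_d)$ with $d\geq2$, and consider the problem
\[
H:\theta=0\quad\text{vs.}\quad K:\theta\in\R^d\setminus\{0\}.
\]
A test is regular and admissible, in the sense of Jacobovic (2022), exactly when its acceptance region $A$ is a convex body. We ask which of these tests are Bayes tests. If improper priors are allowed, with a likelihood ratio that is finite near $A$, the answer is that $\partial A$ must be real-analytic and positively curved, and that nothing else is needed. Proper priors are subject to a further restriction. Suppose that $\partial A$ is algebraic and that its minimal polynomial $p$ has a definite leading form. Then the test is Bayes if and only if $\partial A$ is nonsingular and positively curved and $p$ has no other zeros in $\R^d\cup(A+i\R^d)$. In that case the prior can be chosen smooth and compactly supported. The degrees which occur are exactly $2,6,10,\ldots$.
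\end{abstract}

\section{Introduction}
Consider a statistician who observes $X\sim\mathcal N(\theta,I_d)$ and has to test
\begin{equation}\label{eq:problem}
H:\theta=0\quad\text{vs.}\quad K:\theta\in\R^d\setminus\{0\}
\end{equation}
at a level $\alpha\in(0,1)$. In a study of Moran's single-split test \cite{Moran}, Jacobovic \cite{Jac} calls a test \textit{regular} if its power is continuous and tends to one as $|\theta|\to\infty$. He then introduces \textit{regular admissibility}, which is admissibility within the regular tests. In problem \eqref{eq:problem}, a test has this property exactly when its acceptance region $A$ is a convex body. It is a \textit{Bayes test} if it maximizes the average power under some probability measure $\pi$ on the alternatives. This happens exactly when $A$ is a sublevel set of
\begin{equation}\label{eq:L}
L_\pi(x)\equiv\int e^{x\cdot\theta-|\theta|^2/2}\,\rd\pi(\theta).
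\end{equation}

Theorem 1 of \cite{Jac}\footnote{Statements in \cite{Jac} are quoted from the arXiv version of March 2021.} asserts that regular admissibility implies the Bayes property. For \eqref{eq:problem} with $d=1$ this is true, since every compact interval is a sublevel set of a translate of $\cosh$. For $d\geq2$ it fails: $L_\pi$ is real-analytic, so a cube is never one of its sublevel sets. This leaves the question studied here: \textit{which regular admissible tests are Bayes tests?}

We first allow $\pi$ to have infinite mass, as long as $L_\pi$ is finite on a neighbourhood of $A$. For an arbitrary convex body, such a prior turns out to exist if and only if the following holds.

\begin{condition}\label{cond:1}
$\partial A$ is a real-analytic hypersurface, and all its principal curvatures are positive.
\end{condition}

For proper priors, Condition \ref{cond:1} is far from sufficient. Call $A$ \textit{algebraic} if some nonzero real polynomial vanishes on $\partial A$. A \textit{minimal polynomial} of $A$ is such a polynomial $p$ of least degree. What matters is the position of the complex zeros of $p$.

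\begin{condition}\label{cond:2}\mbox{}
\begin{description}
\item[(a)] Condition \ref{cond:1} holds, and $\nabla p\neq0$ on $\partial A$.
\item[(b)] $p(x)\neq0$ for every $x\in\R^d\setminus\partial A$.
\item[(c)] $p(x+iy)\neq0$ for every $x\in A$ and $y\in\R^d\setminus\{0\}$.
\end{description}
\end{condition}

We show that Condition \ref{cond:2} is necessary for an algebraic body to come from a Bayes test. It is also sufficient when the leading form of $p$ is definite, and the prior can then be given a smooth density with compact support. For example, let $t,D>0$ and consider the acceptance regions
\begin{equation}\label{eq:examples}
A^{(4)}\equiv\Big\{\sum_{j=1}^d(x_j^2+tx_j^4)\leq D\Big\},\qquad
A^{(6)}\equiv\Big\{\sum_{j=1}^d(x_j^2+tx_j^6)\leq D\Big\}.
\end{equation}
Both perturb the chi-square test, and both come from improper priors. The first never comes from a proper prior. The second does when $tD^2\leq1/42$, but for fixed $t$ it ceases to do so at small significance levels.

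The main work is in the sufficiency proofs. A test prescribes $L_\pi$ on a single hypersurface, so there is no transform to invert, and the solution has to be both exact and nonnegative. We use signed measures which contribute nothing to $L_\pi$ on $\partial A$ and which are positive far from the origin. Adding such a measure repairs the sign of a solution without moving the acceptance region.

Section \ref{sec:prelim} contains the definitions and restates the problem in terms of Laplace transforms. Section \ref{sec:general} treats Condition \ref{cond:1}, and Section \ref{sec:algebraic} treats Condition \ref{cond:2}. Section \ref{sec:poly} applies the results to polynomial test statistics. Section \ref{sec:discussion} discusses their interpretation and what remains open.

\subsection{Related literature}
The admissible tests of \eqref{eq:problem} were identified by Birnbaum \cite{Birnbaum} and Stein \cite{Stein}; see also \cite{MT}. Farrell \cite{Farrell} and Brown and Marden \cite{BM} describe limits of Bayes tests in much more general models. Every convex body arises as such a limit, so these theorems do not separate the Bayes tests from the other admissible ones. Kiefer and Schwartz \cite{KS} found proper priors for a number of classical multivariate tests. In the opposite direction, it is a familiar device to exclude the Bayes property by finding a flat piece of the boundary; see, \textit{e.g.,} Tsai \cite{Tsai}. The necessity of Condition \ref{cond:1} is an elementary fact of this kind, and we claim no novelty for it. We know of no earlier converse, and of no earlier criterion like Condition \ref{cond:2}.

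The corresponding question for estimators was studied by Berger and Srinivasan \cite{BS}. Datta and Polson \cite{DP} observe that a polynomial log-marginal of degree above two corresponds to no prior. An estimator determines the whole marginal density up to a constant, while a test determines only one level set of $L_\pi$. This is why higher degrees can occur here.

Level sets of Laplace transforms also appear in the work of Ney and Spitzer \cite{NS} on random walks. The necessity of Condition \ref{cond:2}(c) rests on the classical ridge inequality for Laplace transforms \cite{LO}. The closest analogue we know of its sufficiency is a one-variable theorem of Handelman \cite{Handelman}: a Perron number with no other positive conjugate is the spectral radius of a primitive integral companion matrix. The method of proof below is different. One step uses the $\bar\partial$-equation with a singular weight, a technique due to H\"ormander \cite{HSCV} and Bombieri \cite{Bombieri}.

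\section{Preliminaries}\label{sec:prelim}
From now on $d\geq2$. A convex body is a compact convex set with nonempty interior. The Euclidean norm on $\R^d$ or $\CC^d$ is $|\cdot|$, the unit sphere of $\R^d$ is $S$, and $z\cdot w\equiv\sum_jz_jw_j$. The tube over $B\subseteq\R^d$ is $T(B)\equiv B+i\R^d$. The letters $c,C$ denote positive constants which may change from line to line, and $\gamma,\lambda$ denote multi-indices.

Tests which agree almost everywhere are identified. The power function of a test $\phi$ is $\beta_\phi$, and $\phi_A$ is the indicator of $\R^d\setminus A$. As in \cite{Jac}, $\Phi(\alpha)$ is the set of tests with $\beta_\phi(0)=\alpha$, $\Phi_0(\alpha)$ is the set of regular tests among them, and $\mathcal A_0(\alpha)$ is the set of tests which are admissible in $\Phi_0(\alpha)$. In the present model every power function is continuous.

\begin{lemma}\label{lem:admissible}
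$\mathcal A_0(\alpha)$ consists of the tests $\phi_A$ for which $A$ is a convex body with $P_0(A)=1-\alpha$.
\end{lemma}
\begin{proof}
A test which is everywhere at least as powerful as a regular test is itself regular. Hence $\mathcal A_0(\alpha)$ consists of the regular tests which are admissible in $\Phi(\alpha)$. By \cite{Birnbaum,Stein,MT}, a test is admissible in $\Phi(\alpha)$ if and only if it equals $\phi_A$ for a closed convex set $A$. Such a set has positive probability, so it contains a ball. If $A$ is unbounded, it contains all translates of this ball along a half-line, and $\phi_A$ is not regular. If $A$ is bounded, then $\phi_A$ is regular.
\end{proof}

In the rest of the paper $A$ is a convex body and $\alpha=1-P_0(A)$.

\begin{definition}\label{def:bayes}
Let $\pi$ be a positive Borel measure on $\R^d\setminus\{0\}$. The test $\phi_A$ is a generalized Bayes test with prior $\pi$ if $L_\pi$ is finite on a neighbourhood of $A$ and $A=\{L_\pi\leq C\}$ for some $C\in(0,\infty)$. It is a Bayes test if this holds for a probability measure $\pi$.
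\end{definition}

\begin{remark}
For a probability measure, $L_\pi(x)\leq e^{|x|^2/2}$, so $L_\pi$ is finite everywhere. It is analytic and nonconstant, so its level sets are null. By the Neyman--Pearson lemma, Definition \ref{def:bayes} then says that $\phi_A$ maximizes $\int\beta_\phi\,\rd\pi$ over $\Phi(\alpha)$. Maximizing over $\Phi_0(\alpha)$, as in Theorem 1 of \cite{Jac}, is equivalent. Indeed, each $\phi\in\Phi(\alpha)$ is the pointwise limit of the regular tests $c_n\phi\mathbf 1_{\{|x|\leq n\}}+\mathbf 1_{\{|x|>n\}}$, where $c_n\to1$ is chosen to keep the size $\alpha$.
\end{remark}

The support function of $A$ is $h(\theta)\equiv\max_{x\in A}x\cdot\theta$. The closed $\epsilon$-neighbourhood $A_\epsilon$ of $A$ has the support function $h_\epsilon(\theta)\equiv h(\theta)+\epsilon|\theta|$. For a measure, function or distribution $\nu$ on $\R^d$, write
\[
\hat\nu(z)\equiv\int e^{z\cdot\theta}\,\nu(\rd\theta).
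\]
The substitution $\nu(\rd\theta)=C^{-1}e^{-|\theta|^2/2}\pi(\rd\theta)$ turns $\{L_\pi\leq C\}$ into $\{\hat\nu\leq1\}$.

\begin{remark}
Without finiteness near $A$, Definition \ref{def:bayes} would impose no restriction. For $\nu(\theta)=e^{-h(\theta)}(1+|\theta|)^{-d-1}$, the transform $\hat\nu$ is bounded on $A$ and infinite outside $A$.
\end{remark}

\begin{lemma}\label{lem:level}
Let $\nu$ be a positive measure such that $\nu(\{0\})=0$ and $\hat\nu$ is finite near $A$. Then $A=\{\hat\nu\leq1\}$ if and only if $\hat\nu=1$ on $\partial A$. In this case $\hat\nu<1$ in the interior of $A$, $\nabla\hat\nu\neq0$ on $\partial A$, and Condition \ref{cond:1} holds.
\end{lemma}
\begin{proof}
Near $A$ the function $\hat\nu$ is real-analytic, so the first equality implies the second. Suppose that $\hat\nu=1$ on $\partial A$. If the Hessian $\int\theta\theta^{\top}e^{x\cdot\theta}\nu(\rd\theta)$ were singular at some point, then $\nu$ would be concentrated on a hyperplane through the origin. Then $\hat\nu$ would be constant on the lines orthogonal to this hyperplane, and hence equal to one on all of $A$. The Hessian would vanish, which forces $\nu=0$, a contradiction.

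Thus $\hat\nu:\R^d\to(0,\infty]$ is convex, with positive definite Hessian near $A$. On any line through an interior point of $A$, it equals one at the two points of $\partial A$. So it is smaller than one between them, larger than one beyond them, and has a nonzero derivative at both. Condition \ref{cond:1} follows from the implicit function theorem and the positivity of the Hessian.
\end{proof}

\section{Regular admissibility and generalized Bayes tests}\label{sec:general}
We begin with some standard consequences of Condition \ref{cond:1}. The function $h$ is real-analytic on $\R^d\setminus\{0\}$. For $\omega\in S$, the point of $\partial A$ with outer normal $\omega$ is $\nabla h(\omega)$, and $\nabla^2h(\omega)$ is positive definite on $\omega^\perp$. Consequently,
\begin{equation}\label{eq:phase}
h(\omega)-\omega\cdot\nabla h(\omega_0)\geq c|\omega-\omega_0|^2,\qquad\omega,\omega_0\in S.
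\end{equation}
For $t\geq0$, the point $\nabla h(\omega)+t\omega$ is at distance $t$ from $A$. Every $x$ near $\partial A$ can be written as
\[
x=\nabla h(n(x))+s(x)n(x),
\]
where $s$ is the signed distance from $\partial A$ and $n=\nabla s\in S$. Both functions are real-analytic. They therefore extend holomorphically to a neighbourhood of $\partial A$ in $\CC^d$, on which $n\cdot n=1$.

The first lemma represents analytic functions on $\partial A$ exactly, by signed densities.

\begin{lemma}\label{lem:signed}
Assume Condition \ref{cond:1}, and let $N\subseteq\CC^d$ be an open neighbourhood of $\partial A$. There are $\epsilon>0$ and constants $C_\gamma$ with the following property. If $g$ is bounded and holomorphic on $N$ and real on $N\cap\R^d$, then there is a real $\sigma\in C^\infty(\R^d)$ such that $\hat\sigma=g$ and $\nabla\hat\sigma=\nabla g$ on $\partial A$, and
\[
|\partial^\gamma\sigma|\leq C_\gamma\|g\|e^{-h_\epsilon}\quad\text{for all }\gamma,\qquad\text{where }\|g\|\equiv\sup_N|g|.
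\]
\end{lemma}
\begin{proof}
The function $\rho\equiv s+s^2$ has a nonzero gradient and a positive definite Hessian on $\partial A$. By Taylor's formula, on a small neighbourhood $N'\subseteq N$ of $\partial A$,
\[
\operatorname{Re}\rho(x+iy)\leq\rho(x)-c|y|^2.
\]
So the zero set of $\rho$ in $N'\cap T(A)$ is $\partial A$. Choose $\chi\in C_c^\infty(N')$ with $0\leq\chi\leq1$ and $\chi=1$ near $\partial A$. The compact set $\{\rho=0\}\cap\operatorname{supp}\rd\chi$ misses $T(A)$, and so it misses $T(A_{3\epsilon})$ for some $\epsilon>0$. On the interior $\Omega$ of $T(A_{3\epsilon})$, put
\[
\varphi(z)\equiv M|z|^2+4\chi(z)\log|\rho(z)|.
\]
The second term is plurisubharmonic off $\operatorname{supp}\rd\chi$. On $\Omega\cap\operatorname{supp}\rd\chi$ it is smooth with bounded second derivatives. Fix $M$ so large that $\varphi$ is plurisubharmonic.

We use Theorem 4.4.2 of \cite{HSCV}: if $\Omega$ is pseudoconvex, $\varphi$ is plurisubharmonic and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int_\Omega|f|^2e^{-\varphi}<\infty$, then $\bar\partial v=f$ has a solution with
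\[
\int_\Omega|v|^2e^{-\varphi}(1+|z|^2)^{-2}\leq\int_\Omega|f|^2e^{-\varphi}.
\]
Our $\Omega$ is convex. For $f=g\,\bar\partial\chi$ the right-hand side is at most $C\|g\|^2$, and $F\equiv\chi g-v$ is holomorphic on $\Omega$. Near $\partial A$, the function $v$ is holomorphic and $|v|^2|\rho|^{-4}$ is integrable. Since $\rho$ can serve as a local coordinate, $\rho^2$ divides $v$ there. Hence $F-g$ and its gradient vanish on $\partial A$.

Moreover, $\int_\Omega|F|^2e^{-(M+2)|z|^2}\leq C\|g\|^2$. The mean value inequality on balls of radius $\epsilon/2$ gives $|F(z)|\leq C\|g\|e^{(M+2)|z|^2}$ on $T(A_{2\epsilon})$. Now apply this construction to $g(z)e^{-(M+3)z\cdot z}$, and multiply the result by $e^{(M+3)z\cdot z}$. We obtain a holomorphic function $G$ which agrees with $g$ to first order on $\partial A$ and satisfies
\[
|G(x+iy)|\leq C\|g\|e^{-|y|^2},\qquad x\in A_{2\epsilon}.
\]
Define
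\[
\sigma(\theta)\equiv(2\pi)^{-d}\int_{\R^d}G(x+iy)e^{-(x+iy)\cdot\theta}\,\rd y.
\]
By Cauchy's theorem this does not depend on $x\in A_\epsilon$. Differentiating under the integral, and then choosing $x$ with $x\cdot\theta=h_\epsilon(\theta)$, gives the stated bounds. Fourier inversion gives $\hat\sigma=G$ in the interior of $A_\epsilon$. Finally, replace $\sigma$ by its real part.
\end{proof}

The second lemma represents positive functions approximately, by nonnegative densities. It is essential that the neighbourhood $N$ does not depend on $g$.

\begin{lemma}\label{lem:positive}
Assume Condition \ref{cond:1}. There is an open neighbourhood $N\subseteq\CC^d$ of $\partial A$ with the following property. If $g$ is entire and positive on $\partial A$, then
\[
g=\hat\mu_j+g_j\quad\text{on }\partial A,\qquad j=1,2,\ldots,
\]
where $0\leq\mu_j\in C_c^\infty(\R^d)$, each $g_j$ is holomorphic on $N$ and real on $N\cap\R^d$, and $\sup_N|g_j|\to0$.
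\end{lemma}
\begin{proof}
Let $J(\omega)\equiv\det(\nabla^2h(\omega)+\omega\omega^\top)$. On $S$ this is the determinant of $\nabla^2h(\omega)$ on $\omega^\perp$. Put $a(\omega)\equiv J(\omega)^{1/2}g(\nabla h(\omega))$, which is positive on $S$, and for $r\geq1$ let
\[
I_r(z)\equiv\Big(\frac r{2\pi}\Big)^{(d-1)/2}\int_Se^{r[\omega\cdot z-h(\omega)]}a(\omega)\,\rd\omega.
\]
This is the transform of a positive measure on the sphere of radius $r$. By \eqref{eq:phase} and Laplace's method,
\begin{equation}\label{eq:laplace}
I_r(\nabla h(\omega_0))\to g(\nabla h(\omega_0))\quad\text{as }r\to\infty,\qquad\omega_0\in S.
\end{equation}

Next we bound $I_r$ at complex points. The functions $h$ and $a$ extend holomorphically to a complex neighbourhood of $S$ which does not depend on $g$. Let $F$ be holomorphic there, and let $Q=e^B$, where $B$ is a complex skew-symmetric matrix in a small ball around zero. The integral $\int_SF(Q\omega)\,\rd\omega$ is holomorphic in $B$ and constant for real $B$. Hence it is constant. We may therefore replace $\omega$ by $Q\omega$ in the integrand of $I_r(\nabla h(Q\omega_0))$. Write $h^Q(\omega)\equiv h(Q\omega)$. By Euler's identity $h(\xi)=\xi\cdot\nabla h(\xi)$, the exponent becomes $-r$ times
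\[
h^Q(\omega)-h^Q(\omega_0)-(\omega-\omega_0)\cdot\nabla h^Q(\omega_0).
\]
As $B\to0$, we have $h^Q\to h$ in $C^2$ on a real neighbourhood of $S$. So this expression differs from the left-hand side of \eqref{eq:phase} by $o(1)|\omega-\omega_0|^2$, uniformly. Its real part is thus at least $c|\omega-\omega_0|^2/2$ for $\|B\|\leq\delta$, where $\delta>0$ depends only on $A$. It follows that $I_r(\nabla h(Q\omega_0))$ is bounded uniformly in $r\geq1$, $\omega_0\in S$ and $\|B\|\leq\delta$.

Every $\xi\in\CC^d$ with $\xi\cdot\xi=1$ has the form $\omega_0\cosh t+i\omega_1\sinh t$, with $\omega_0,\omega_1$ real and orthonormal. That is, $\xi=e^B\omega_0$ with $B=it(\omega_1\omega_0^\top-\omega_0\omega_1^\top)$, and $B$ is small when $\operatorname{Im}\xi$ is small. Therefore the functions
\[
E_r(z)\equiv(g-I_r)\big(\nabla h(n(z))\big)
\]
are holomorphic and uniformly bounded on a connected neighbourhood $N'$ of $\partial A$ which depends only on $A$. They are real on $N'\cap\R^d$, and they tend to zero there by \eqref{eq:laplace}. Fix a neighbourhood $N$ of $\partial A$ with compact closure in $N'$. By Montel's theorem and the identity theorem, $E_r\to0$ uniformly on $N$.

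Finally, take a probability density $\zeta\in C_c^\infty(0,1)$. The function $\int I_{j+t}\,\zeta(t)\,\rd t$ is the transform of a nonnegative $\mu_j\in C_c^\infty(\R^d)$, and $g_j\equiv\int E_{j+t}\,\zeta(t)\,\rd t$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:general}
$\phi_A$ is a generalized Bayes test if and only if Condition \ref{cond:1} holds. In that case there are $\eta>0$ and a strictly positive $\nu\in C^\infty(\R^d)$ such that
\begin{equation}\label{eq:nu}
\hat\nu=1\ \text{ on }\partial A,\qquad|\partial^\gamma\nu|\leq C_\gamma e^{-h_\eta}\ \text{ for all }\gamma.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:level}, it is enough to construct $\nu$ under Condition \ref{cond:1}. Take $N$ from Lemma \ref{lem:positive}, shrunk so that $s$ is bounded and holomorphic on it. Take the corresponding $\epsilon$ from Lemma \ref{lem:signed}, and let $\sigma_0$ be the function which that lemma assigns to $s$. On $\partial A$, the transform $\hat\sigma_0$ vanishes and has outer normal derivative one. So we can fix $\eta\in(0,\epsilon)$ such that $\hat\sigma_0>0$ on $\partial A_\eta$.

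Let $W$ be a smooth function on $\R^d$ which equals $h_\eta$ outside the unit ball, and put $\tau\equiv\sigma_0*e^{-W}$. Both factors have finite transforms near $A$, and therefore
\[
\hat\tau=0\quad\text{on }\partial A.
\]
We claim that $\tau$ is positive far from the origin. We have
\[
e^{W(\theta)}\tau(\theta)=\int\sigma_0(\xi)e^{W(\theta)-W(\theta-\xi)}\,\rd\xi.
\]
Subadditivity of $h_\eta$ gives $W(\theta)-W(\theta-\xi)\leq h_\eta(\xi)+C$. So the integrand is dominated by $Ce^{-(\epsilon-\eta)|\xi|}$. The same bound with $\partial^\gamma\sigma_0$ in place of $\sigma_0$ shows that $|\partial^\gamma\tau|\leq C_\gamma e^{-h_\eta}$. If $|\theta|\to\infty$ and $\theta/|\theta|\to\omega$, then dominated convergence gives
\[
e^{W(\theta)}\tau(\theta)\to\hat\sigma_0(\nabla h(\omega)+\eta\omega)\geq\min_{\partial A_\eta}\hat\sigma_0>0.
\]
Hence there are $c>0$ and $0\leq k\in C_c^\infty(\R^d)$ with $\tau+k\geq ce^{-W}$ on $\R^d$.

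Choose $t>0$ so small that the entire function $g\equiv1-t\hat k$ is positive on $\partial A$. Let $\mu_j,g_j$ be given by Lemma \ref{lem:positive}, and let $\sigma_j$ be assigned to $g_j$ by Lemma \ref{lem:signed}. Since $\eta<\epsilon$ and $\sup_N|g_j|\to0$, we can fix $j$ such that $|\sigma_j|\leq tce^{-W}/2$. Then
\[
\nu\equiv t(\tau+k)+\mu_j+\sigma_j
\]
is strictly positive and satisfies the bounds in \eqref{eq:nu}. On $\partial A$ we get $\hat\nu=t\hat k+\hat\mu_j+g_j=1$.
\end{proof}

\begin{remark}
For $1\leq q\leq\infty$, the test which rejects for large $\|X\|_q$ is regular and admissible. It is a generalized Bayes test only for $q=2$. Indeed, on the coordinate axes the $\ell_q$-sphere is not twice differentiable if $q<2$, and has zero curvature if $q>2$.
\end{remark}

\begin{remark}
The proof of Theorem 1 in \cite{Jac} infers that a Riesz measure is nonzero from the fact that the separating functional is nonzero. This step is not valid, because a nonzero positive functional may vanish on all functions of compact support. The inadmissibility of Moran's test for Gaussian data is not affected. It needs only the convexity of admissible acceptance regions, which is supplied by \cite{Birnbaum,MT}.
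\end{remark}

\section{Bayes tests with algebraic acceptance regions}\label{sec:algebraic}
In this section $A$ is algebraic, and $p$ is a minimal polynomial of $A$. Its degree is $m$, and its leading form is $p_m$. We call $p$ \textit{elliptic} if $p_m$ has no zero in $\R^d\setminus\{0\}$. We call it \textit{hypoelliptic} if its zeros in $T(B)$ form a bounded set for every bounded $B\subset\R^d$. Elliptic polynomials are hypoelliptic.

By Theorem 11.1.3 of \cite{HPDE}, for a hypoelliptic $p$ there is $\kappa\in(0,1]$ such that $|\partial^\gamma p(iy)|\leq C|y|^{-\kappa|\gamma|}|p(iy)|$ for all $\gamma$ and all large $y\in\R^d$. Some derivative of $p$ is a nonzero constant. So Taylor's formula gives, for $x$ in a bounded set and large $|y|$,
\begin{equation}\label{eq:hypo}
|p(x+iy)|\geq1,\qquad|\partial^\gamma p(x+iy)|\leq C|y|^{-\kappa|\gamma|}|p(x+iy)|.
\end{equation}
For elliptic $p$ this is immediate, with $\kappa=1$.

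\begin{lemma}\label{lem:divide}
Under Condition \ref{cond:1}, $p$ is irreducible over $\CC$. If an entire function $F$ vanishes on $\partial A$, then $F/p$ is entire. If $F$ is a polynomial, then so is $F/p$.
\end{lemma}
\begin{proof}
Since $d\geq2$, $\partial A$ is a connected analytic manifold. If $p$ were a product of two nonconstant factors, then one of them would vanish on $\partial A$. So would its real and imaginary parts, contrary to minimality.

Minimality also gives a point of $\partial A$ at which $\nabla p\neq0$. Near this point, $d-1$ of the variables $z_j$ are coordinates on the complex manifold $V\equiv\{p=0,\nabla p\neq0\}$, and $\partial A$ corresponds to their real values. So $F$ vanishes on a nonempty open subset of $V$. For an irreducible polynomial, $V$ is connected and $\{p=0\}\setminus V$ has codimension at least two in $\CC^d$. Hence $F=0$ on $V$, and $F/p$ is holomorphic outside an analytic set of codimension at least two. It is therefore entire. An entire rational function is a polynomial.
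\end{proof}

Under Condition \ref{cond:2}, $p$ has constant sign on the connected set $\R^d\setminus A$ and changes sign across $\partial A$. We then normalize it so that $A=\{p\leq0\}$. The operator $p(-\partial)$ acts on transforms as multiplication by $p$. So the transform of $p(-\partial)\psi$ vanishes on $\partial A$ whenever $\psi$ and its derivatives decay fast enough. The next lemma provides functions of this form which are nonnegative outside a fixed ball.

\begin{lemma}\label{lem:barrier}
Assume Condition \ref{cond:2}. Let $\epsilon\in(0,1)$, and let $W$ be a smooth function which equals $h_\epsilon$ outside the unit ball. There are $r_0>1$ and $c>0$ such that for every $R\geq r_0$ there is $\psi_R\in C^\infty(\R^d)$ with the following properties:
\begin{enumerate}
\item $\psi_R=e^{-W}$ for $|\theta|\leq R$.
\item $p(-\partial)\psi_R\geq ce^{-W}$ for $r_0\leq|\theta|\leq R$, and $p(-\partial)\psi_R\geq0$ for $|\theta|\geq R$.
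\item $\psi_R$ and all its derivatives decay faster than every exponential. If $p$ is elliptic, then $\psi_R$ has compact support.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a smooth nondecreasing function $b$ which vanishes on $[0,1]$, as follows. If $p$ is elliptic, $b$ is defined on $[0,2)$ and $b(t)=1/(2-t)$ for $t\geq3/2$. Otherwise, $b$ is defined on $[0,\infty)$ and $b(t)=t\log t$ for $t\geq3/2$. In both cases,
\[
|b^{(j)}(t)|\leq C_jt^{1-j}\big(1+b'(t)\big)^j,\qquad j\geq1,\ t\geq1.
\]
Write $\theta=r\omega$ with $\omega\in S$, and put
\[
\Psi(\theta)\equiv W(\theta)+Rb(r/R),\qquad\psi_R\equiv e^{-\Psi},\qquad\ell\equiv1+b'(r/R).
\]
In the elliptic case, extend $\psi_R$ by zero to $r\geq2R$; the extension is smooth. Properties 1 and 3 are clear.

The constants below do not depend on $R\geq1$. For $r>1$ and $|\gamma|\geq1$, the homogeneity of $h_\epsilon$ and the bounds on $b$ give $|\partial^\gamma\Psi|\leq C_\gamma r^{1-|\gamma|}\ell^{|\gamma|}$. The function $e^\Psi(-\partial)^\gamma e^{-\Psi}-(\nabla\Psi)^\gamma$ is a linear combination of products of derivatives of $\Psi$. In each product the orders add up to $|\gamma|$, and at least one order exceeds one. Hence
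\begin{equation}\label{eq:wkb}
\big|e^\Psi p(-\partial)e^{-\Psi}-p(\nabla\Psi)\big|\leq C\ell^m/r.
\end{equation}
The distance from $A$ to the point $\nabla\Psi=\nabla h(\omega)+(\epsilon+b'(r/R))\omega$ lies in $[\epsilon\ell,\ell]$. If $p$ is elliptic, it follows that $p(\nabla\Psi)\geq c\ell^m$.

In the other case, the minimum of $p$ over $\{\epsilon\leq\operatorname{dist}(x,A)\leq\ell\}$ is a positive, nonincreasing, semialgebraic function of $\ell\geq1$. Such a function is bounded below by $c\ell^{-k}$ for some $k>0$ (Appendix A.2 of \cite{HPDE}). In this case we also have $\ell\leq C(1+\log r)$.

So in both cases there is $r_0$, independent of $R$, such that the right-hand side of \eqref{eq:wkb} is at most $p(\nabla\Psi)/2$ for $r\geq r_0$. Since $\ell=1$ for $r\leq R$, property 2 follows.
\end{proof}

\begin{theorem}\label{thm:algebraic}
Let $A$ be an algebraic convex body with minimal polynomial $p$.
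\begin{enumerate}
\item If $\phi_A$ is a generalized Bayes test and $L_\pi$ is finite on $\R^d$, then Condition \ref{cond:2} holds. In particular, it holds if $\phi_A$ is a Bayes test.
\item If $p$ is elliptic, then $\phi_A$ is a Bayes test if and only if Condition \ref{cond:2} holds. In that case the prior can be chosen with a density in $C_c^\infty(\R^d)$.
\item For arbitrary $p$, $\phi_A$ is a generalized Bayes test for some absolutely continuous $\pi$ with $L_\pi$ finite on $\R^d$ if and only if Condition \ref{cond:2} holds and $p$ is hypoelliptic.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Necessity.} Suppose that $A=\{\hat\nu\leq1\}$, where $\nu\geq0$, $\nu(\{0\})=0$ and $\hat\nu$ is entire. By Lemmas \ref{lem:level} and \ref{lem:divide}, Condition \ref{cond:1} holds and
\[
\hat\nu-1=pG
\]
for an entire function $G$. By Lemma \ref{lem:level}, the real zero set of $\hat\nu-1$ is $\partial A$, and the gradient does not vanish there. This proves (a) and (b), and shows that $G\neq0$ on $\partial A$.

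Assume that $p(x+iy)=0$ with $x\in A$ and $y\neq0$. Then
\[
1=\hat\nu(x+iy)=\int e^{x\cdot\theta}\cos(y\cdot\theta)\,\nu(\rd\theta)\leq\hat\nu(x)\leq1.
\]
Hence $x\in\partial A$ and $e^{iy\cdot\theta}=1$ for $\nu$-almost every $\theta$. So $\hat\nu$ has the period $iy$, that is,
\[
p(z+iy)G(z+iy)=p(z)G(z).
\]
The irreducible polynomial $p(\cdot+iy)$ vanishes at $x$. Since $G(x)\neq0$, all its zeros near $x$ are zeros of $p$, and therefore it divides $p$. The two polynomials have the same leading form, so they are equal. Thus $p(x+iky)=0$ for every integer $k$, and $p$ vanishes on the complex line $x+\CC y$. This line contains a real line, which contradicts (b). So (c) holds, and part 1 is proved.

If $\nu$ has a density, then $x\mapsto e^{x\cdot\theta}\nu(\theta)$ is continuous into $L^1$. By the Riemann--Lebesgue lemma, $\hat\nu(x+iy)\to0$ as $|y|\to\infty$, uniformly for bounded $x$. Since $\hat\nu=1$ at the zeros of $p$, the polynomial is hypoelliptic.

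\medskip\noindent
\textit{Sufficiency.} Assume that Condition \ref{cond:2} holds and that $p$ is hypoelliptic. Take $\nu$ and $\eta$ from Theorem \ref{thm:general}. We shall write $\nu=\delta_0+p(-\partial)u$, cut off $u$, and restore positivity with Lemma \ref{lem:barrier}.

The transform $\hat\nu$ is holomorphic in the interior of $T(A_\eta)$. Near a point of $\partial A$, use $p$ and $d-1$ of the variables $z_j$ as holomorphic coordinates. The function $\hat\nu-1$ vanishes at the real points of $\{p=0\}$, and hence at the nearby complex points of this set. Thus
\[
U\equiv(\hat\nu-1)/p
\]
is holomorphic on an open complex neighbourhood $N$ of $\partial A$. The zeros of $p$ in $T(A_1)\setminus N$ form a compact set, which misses $T(A)$ by (b) and (c). So there is $\epsilon\in(0,1/3)$ with $3\epsilon<\eta$ such that $U$ is holomorphic in the interior of $T(A_{3\epsilon})$.

By \eqref{eq:nu} and integration by parts, $\hat\nu$ and its derivatives decay faster than every power of $|y|$ on $T(A_{3\epsilon})$. Together with \eqref{eq:hypo}, this gives
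\begin{equation}\label{eq:symbol}
|\partial^\lambda U(x+iy)|\leq C_\lambda(1+|y|)^{-\kappa|\lambda|},
\end{equation}
uniformly for $x$ in compact subsets of the interior of $A_{3\epsilon}$. A holomorphic function on an open convex tube, with locally uniform polynomial bounds in $y$, is the transform of a distribution $u$ such that $e^{x\cdot\theta}u$ is tempered for every $x$ in the base (Theorem 7.4.2 of \cite{HPDE}). Let $\hat u=U$. Then $u$ is real, because $U$ is real at real points, and
\[
p(-\partial)u=\nu-\delta_0.
\]
The transform of $\theta^\lambda(-\partial)^\gamma u$ is $\partial^\lambda(z^\gamma U)$. For fixed $\gamma$ and large $|\lambda|$, \eqref{eq:symbol} shows that this is integrable in $y$, uniformly in $x\in A_{2\epsilon}$. So $\theta^\lambda\partial^\gamma u$ is a continuous function, bounded in absolute value by $Ce^{-x\cdot\theta}$ for every such $x$. Hence $u$ is smooth away from the origin, and
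\begin{equation}\label{eq:u}
|\partial^\gamma u(\theta)|\leq C_\gamma e^{-h_{2\epsilon}(\theta)},\qquad|\theta|\geq1.
\end{equation}

Take $W,r_0,c$ and $\psi_R$ from Lemma \ref{lem:barrier} for this $\epsilon$. Since $\nu$ is continuous and strictly positive, we can fix $t>0$ such that
\begin{equation}\label{eq:t}
\nu+t\,p(-\partial)e^{-W}>0\quad\text{for }|\theta|\leq r_0.
\end{equation}
Let $\chi:\R^d\to[0,1]$ be smooth, equal to one for $|\theta|\leq1/2$ and to zero for $|\theta|\geq1$. For $R>2r_0$, put $\chi_R(\theta)\equiv\chi(\theta/R)$ and
\begin{equation}\label{eq:nuR}
\nu_R\equiv\delta_0+p(-\partial)(\chi_Ru+t\psi_R).
\end{equation}
By Leibniz' rule,
\[
\nu_R=\chi_R\nu+E_R+t\,p(-\partial)\psi_R,
\]
where $E_R$ is smooth and supported in $R/2\leq|\theta|\leq R$. In particular, $\nu_R$ is a smooth function. By \eqref{eq:u}, $|E_R|\leq Ce^{-\epsilon R/2}e^{-W}$, with $C$ independent of $R$. Fix $R$ so large that $Ce^{-\epsilon R/2}\leq tc$. Then $\nu_R\geq0$ for $|\theta|\geq r_0$ by Lemma \ref{lem:barrier}, and $\nu_R>0$ for $|\theta|\leq r_0$ by \eqref{eq:t}.

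The transform of $\chi_Ru+t\psi_R$ is entire. So \eqref{eq:nuR} shows that $\hat\nu_R$ is entire and equals one on $\partial A$. By Lemma \ref{lem:level}, $\phi_A$ is a generalized Bayes test for the prior density $e^{|\theta|^2/2}\nu_R(\theta)$. This completes part 3. If $p$ is elliptic, this density has compact support and can be normalized, which completes part 2.
\end{proof}

\begin{remark}
In the elliptic case, \eqref{eq:nuR} shows that every smooth solution of $p(\partial)f=0$ on $\R^d$ satisfies $f(0)=\int f\nu_R$. The link between mean value properties and divisibility of transforms is classical \cite{Zalcman}. The additional content here is that the weight is nonnegative, although the equation may have high order.
\end{remark}

\section{Polynomial test statistics}\label{sec:poly}
Theorem \ref{thm:algebraic} restricts the degree of the boundary of a Bayes test. In particular, it excludes all elliptic quartics.

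\begin{theorem}\label{thm:degree}
If $\phi_A$ is a Bayes test and $A$ has an elliptic minimal polynomial of degree $m$, then $m\equiv2\pmod4$. Conversely, for every such $m$ there is a nonempty open set of real polynomials of degree $m$, each of which is an elliptic minimal polynomial of the acceptance region of a Bayes test.
\end{theorem}
\begin{proof}
Take an interior point $x_0$ of $A$, and let $f(y)\equiv-p(x_0+iy)$. By Condition \ref{cond:2}, $f$ has no zeros on $\R^d$. Also $f(0)>0$ and $f(-y)=\overline{f(y)}$. So the continuous argument of $f$ which vanishes at the origin is an odd function. Spheres around the origin are connected, and therefore each of them contains a point at which $f>0$. On the other hand, $p_m(y)>0$ for $y\neq0$, and $f(y)/p_m(y)\to-i^m$ as $|y|\to\infty$. Hence $i^m=-1$.

Conversely, let $m=4j+2$ and
\[
w(z)\equiv\big((z\cdot z-2)^2+1\big)^j,\qquad p^*(z)\equiv(z\cdot z-1)w(z).
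\]
Let $B$ be the closed ball of radius $6/5$. Since $\operatorname{Re}(z\cdot z)<2$ on $T(B)$, $w$ has no zeros in $\R^d\cup T(B)$. The zero set of $z\cdot z-1$ in the tube over the closed unit ball is $S$.

Let $p$ be a real polynomial of degree $m$ which is close to $p^*$. Then $p$ is elliptic, and its zeros in $\R^d\cup T(B)$ lie in a fixed bounded set. So its real zero set is a nonsingular hypersurface which is $C^2$-close to $S$. It bounds a convex body $A$ which satisfies (a) and (b). By compactness, all zeros of $p$ in $T(A)$ are close to $S$. On a fixed complex neighbourhood of $S$, the function $\rho\equiv p/w$ is $C^2$-close to $z\cdot z-1$. Therefore $\operatorname{Re}\rho(x+iy)\leq\rho(x)-|y|^2/2$ there, which gives (c).

For $d\geq2$ the reducible polynomials lie in a proper algebraic subset of the space of coefficients. Outside this subset, $p$ is a minimal polynomial of $A$ by Lemma \ref{lem:divide}, and Theorem \ref{thm:algebraic} applies.
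\end{proof}

For a fixed statistic, only ellipsoids remain at small significance levels.

\begin{theorem}\label{thm:small}
Let $q$ be a nonconstant real polynomial with positive definite leading form. There is $D_0$ such that the following holds whenever $D>D_0$ and $A=\{q\leq D\}$ is a convex body: $\phi_A$ is a Bayes test if and only if $A$ is an ellipsoid. If $q$ is homogeneous, one may take $D_0=0$.
\end{theorem}
\begin{proof}
An ellipsoid satisfies Condition \ref{cond:2}, because its polynomial has $\operatorname{Re}p(x+iy)=p(x)-p_2(y)$.

For the converse, let $k$ be the degree of $q$, which is even, and fix $e\in S$. As $D\to\infty$, the roots $\zeta$ of $q(\zeta e)=D$, divided by $D^{1/k}$, converge to the roots of $q_k(e)\zeta^k=1$. So for large $D$ they are simple, exactly two are real, and the others have real parts between these two. For homogeneous $q$ this holds for every $D>0$. In particular, $(\operatorname{Re}\zeta)e\in A$ for every root.

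Suppose that $\phi_A$ is a Bayes test. By Lemma \ref{lem:divide}, $p$ divides $q-D$. Hence $p$ is elliptic, and $p(\zeta e)$ has $m$ distinct roots, all among those above. Condition \ref{cond:2}(c) excludes the nonreal ones. Thus $m=2$, and $A$ is an ellipsoid.
\end{proof}

\begin{corollary}
Let $t,D>0$. Both regions in \eqref{eq:examples} define generalized Bayes tests. The region $A^{(4)}$ never defines a Bayes test. The region $A^{(6)}$ does so if $tD^2\leq1/42$, and it does not if $t$ is fixed and $D$ is sufficiently large.
\end{corollary}
\begin{proof}
Both statistics have positive definite Hessians, and their gradients vanish only at the origin. So Condition \ref{cond:1} holds, and Theorem \ref{thm:general} applies. Neither region is an ellipsoid: by its symmetries it would be a ball, but $\sum_jx_j^4$ and $\sum_jx_j^6$ are not constant on spheres. By Lemma \ref{lem:divide}, the minimal polynomial of $A^{(4)}$ is elliptic of degree at most four. The two negative assertions now follow from Theorems \ref{thm:degree} and \ref{thm:small}.

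Let $q$ be the statistic which defines $A^{(6)}$. Expanding gives
\[
\operatorname{Re}q(x+iy)=q(x)-\sum_{j=1}^dy_j^2\Big[1-\tfrac{165}4tx_j^4+t\big(y_j^2-\tfrac{15}2x_j^2\big)^2\Big].
\]
On $A^{(6)}$ we have $x_j^4\leq D^2$, so every bracket is positive when $tD^2\leq1/42$. Then $q-D$ is elliptic and satisfies (a)--(c). These properties pass to its factor $p$, and Theorem \ref{thm:algebraic} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}
Regularity makes the acceptance region of an admissible test bounded, but for $d\geq2$ it does not provide a prior. When a prior is needed only near the acceptance region, its existence is decided by the local geometry of the boundary. When the likelihood ratio must be finite for every observation, it becomes an entire function, and distant complex points of the boundary start to matter. These distinctions concern exact optimality. All the tests considered here are admissible, so the absence of a prior is not a reason to discard any of them.

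The Gaussian form of \eqref{eq:L} played a small role. Theorems \ref{thm:general}--\ref{thm:small} hold, with the same proofs, for every natural exponential family which has a positive Lebesgue density on $\R^d$ and natural parameter space $\R^d$. One only replaces $|\theta|^2/2$ by the cumulant function.

Two cases are not settled for proper priors. The first is that of algebraic bodies whose minimal polynomial is not elliptic. There Condition \ref{cond:2} is necessary, but the prior built in part 3 of Theorem \ref{thm:algebraic} need not be proper. The second is that of analytic boundaries which are not algebraic. For these, it is natural to look for a version of Condition \ref{cond:2} in terms of the analytic continuation of $\partial A$ in $\CC^d$, together with a restriction on its growth.

\end{document}
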